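# A Mean Field Theory of Trained Quantized Networks: The Update Size at Which the Depth Limit Disappears

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory predicts that a network with quantized activations cannot be trained beyond a few multiples of its depth scale at initialization, $\xi=-1/\log\chi$. This prediction ignores the movement of the weights. We compute the depth scale *after* training, optimized over all algorithms that use a limited number of forward and backward passes and change each weight matrix by at most $\beta$ in spectral norm. For weak input signals it equals $-1/\log(\chi G(\beta))$, where $G$ is an explicit algebraic function. It diverges at a critical update size $\beta_c$, which is asymptotic to $\frac{2}{3\sqrt3}\xi^{-3/2}$ for large $\xi$. Below $\beta_c$, no such algorithm keeps a test margin beyond a depth logarithmic in the width. Above $\beta_c$, rank-one updates train networks of depth exponential in the width, even with one-bit activations. Without a backward pass the transition moves to $\chi^{-1/2}-1\sim1/(2\xi)$.

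## 1 Introduction

Blumenfeld, Gilboa and Soudry [1] observed that quantization keeps a random network away from the edge of chaos. For every choice of initialization variances, correlations between inputs approach a fixed point at a rate $\chi<1$ per layer. Following [2, 3], they read $\xi=-1/\log\chi$ as a limit on training, and proposed a maximal depth of about $3(N+1)^{1.82}$ for activations with $N$ levels.

The step from initialization to training is empirical, in [1] as in [3]. A trained network has different weights, and a discontinuous activation turns small weight changes into very different hidden states. It is therefore unclear whether $\xi$ constrains training at all and, if it does, how much training is needed to overcome it.

We answer both questions for wide networks in the feature learning scaling. Define

$$G(\beta)=(1+\lambda)\Big(1+\frac\lambda2\Big),\qquad\text{where }\lambda>0\text{ solves }\lambda^3=2\beta^2(1+\lambda).\tag{1}$$

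Our contributions are the following.

- We derive (Section 3.3) a mean field recursion for a test input in a trained network. It holds at finite width, and its error does not grow with depth.
- We prove (Section 4.2) that the best test margin attainable with updates of size $\beta$ changes by the factor $\sqrt{\chi G(\beta)}$ per layer. The upper bound covers straight-through SGD with any loss, surrogate derivative and learning rates, as long as the run stays within the budget. An explicit algorithm matches it.
- We deduce (Section 4.3) that the maximal trainable depth at width $n$ jumps from order $\log n$ to $e^{\Omega(n)}$ where $\chi G(\beta)=1$.
- We find the corresponding threshold for algorithms that never apply the transposed weights (Sections 4.1 and 4.2). It is larger by a factor of order $\sqrt\xi$.

## 2 Related work

Depth scales at initialization were introduced in [2, 3] and computed for quantized activations in [1]. Their effect on generalization has been studied through the neural tangent kernel [1, 4], which does not allow features to change. Finite-width decorrelation in untrained sign networks is proved in [5, 6]. Eamaz [7] proves that straight-through SGD fits a fixed training set with rounded activations at any depth, given enough width. That result concerns training loss, while ours concerns test inputs.

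Infinite-width limits with feature learning [8, 9] describe a specified algorithm at fixed depth. In these limits the updates have spectral norm of order one [10], which is the scaling used here. Allen-Zhu, Li and Song [11] bound the effect of adversarial weight perturbations on ReLU networks, for perturbations polynomially small in the depth. Learning without transposed weights includes feedback alignment [12] and local rules, whose limitations are studied in [13, 14]. We know of no earlier exact depth scale, or sharp threshold in the update size, for a general class of training algorithms.

Several of our tools are borrowed. Gaussian conditioning on adaptive matrix-vector products comes from the analysis of approximate message passing [15, 16] and is used for query lower bounds in [17]. We use Gordon's inequality [18] in the manner of [19]; see [20] for a version with several matrices. Summing orthogonal message passing iterates is in the spirit of [21]. The function (1) is also known in another role: $\beta^2$ is the limiting lower spectral edge of $(W-z)(W-z)^\top$ for a Ginibre matrix $W$ and $z^2=G(\beta)$ [22, eq. (18a)]. Our proofs do not use this fact.

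## 3 Preliminaries: the mean field approach after training

### 3.1 Signal propagation in feed-forward networks

Let $\phi$ be bounded, odd and non-decreasing, with $\mathbb E\phi(Z)^2=1$ for $Z\sim\mathcal N(0,1)$. The network is

$$u_0=x,\qquad u_l=\frac1{\sqrt n}\,\phi\big(\sqrt n\,(W_l+\Delta_l)u_{l-1}\big),\qquad f(x)=\langle a,u_L\rangle .\tag{2}$$

The input $x\in\mathbb R^n$ is a unit vector, padded with zeros if necessary. The initial matrices $W_1,\dots,W_L$ have independent $\mathcal N(0,1/n)$ entries, and $\Delta_l$ is the change made by training. After rescaling $\phi$, this is the network of [1] with zero biases and inputs at the variance fixed point.

We take $\|a\|\le1$. For a label $y=\pm1$, the quantity $yf(x)$ is then the normalized margin. This is also the output scaling of [8].

Put $\psi_s(b)=\mathbb E\phi(b+sZ)$, $\psi=\psi_1$ and $F(q)=\mathbb E\phi(\sqrt qZ)^2$. The fixed point slope of [1] is

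$$\chi=\psi'(0)^2=\big(\mathbb EZ\phi(Z)\big)^2\in(0,1).$$

We assume throughout that

$$F'(1)<1\qquad\text{and}\qquad\psi'(b)\le\psi'(0)\ \text{ for all }b.\tag{3}$$

The first condition says that the variance fixed point is stable. Appendix F verifies (3) for the constant-spaced activations of [1] with any even $N$ and any spacing. These include the sign function and the symmetric uniform quantizers of every bit width.

Matrix norms are spectral unless marked $F$. Constants $C,c>0$ may depend on $\phi$, on $\beta$ and on other parameters declared fixed. They never depend on the width, the depth or the algorithm.

### 3.2 Training algorithms

A *forward query* to $W_l$ returns $W_lp$ for a chosen vector $p$. A *backward query* returns $W_l^\top e$ for a chosen vector $e$.

**Definition.** A *$(T,\beta)$-algorithm* makes at most $T$ forward and $T$ backward queries to each $W_l$, adaptively and in any order. It may use any side information that is independent of the weights, such as a training set, random seeds or the target function itself. It returns $\Delta_1,\dots,\Delta_L$ and $a$ with

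$$\|\Delta_l\|\le\beta,\qquad\|\Delta_l\|_F^2\le\beta^2T,\qquad\|a\|\le1.$$

It is *forward-only* if it makes no backward queries.

Straight-through SGD that processes $T$ examples uses $T$ queries of each kind, and its total update has rank at most $T$. Thus the definition covers every run that ends with $\|\Delta_l\|\le\beta$ for all $l$. Updates of full rank, as in Adam, are allowed subject to the Frobenius bound. Feedback alignment is forward-only.

The test example $(x,y)$ is independent of the weights and the side information. An upper bound must exclude data that an algorithm could query in advance, so we define

$$P_{\rm vis}(\tau,T)=\sup\big\{\mathbb P(\|Bx\|>\tau):\ \|B\|\le1,\ \|B\|_F^2\le2T\big\}.$$

The basic example is the mixture

$$x=\tau yv+\sqrt{1-\tau^2}\,\zeta,\tag{4}$$

where $v$ is a unit vector and $\zeta$ is an independent uniform unit vector in $v^\perp$. Markov's inequality gives $P_{\rm vis}(2\tau,T)\le2T/((n-1)\tau^2)$. Small $\tau$ is the regime of small correlations in which $\chi$ itself is defined.

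### 3.3 A recursion for the visible signal

For $l<L$, let $\mathcal V_l$ be the span of the forward queries to $W_{l+1}$ and of the answers to its backward queries. Let $\mathcal V_L=\mathbb Ra$. These are the directions in layer $l$ that the algorithm has seen, and $\dim\mathcal V_l\le2T$.

For vectors, put $\Psi_s(b)=\psi_s(\sqrt n\,b)/\sqrt n$ coordinatewise, and $\Psi=\Psi_1$. By (3), $\Psi$ is $\sqrt\chi$-Lipschitz. Also $\Psi(0)=0$.

**Lemma 1.** *Fix $\beta>0$. There are $\epsilon_*>0$, $\rho<1$ and $C$ with the following property. Consider a $(T,\beta)$-algorithm and an independent input $u_0$, not necessarily of unit norm. There are orthogonal decompositions $u_l=m_l+r_l$ with $r_l\perp\mathcal V_l$, where $m_0$ is the projection of $u_0$ on $\mathcal V_0$.*

*Write $q_l=\|u_l\|^2$ and $\epsilon_l=\|m_l\|+|q_l-1|$. Let $1\le t\le n/2$ and suppose $\eta=\sqrt{(T+t)/n}\le1$. For each $l\ge1$, outside an event of probability $5e^{-t}$, we have $\|W_l\|\le3$, and $\epsilon_{l-1}\le\epsilon_*$ implies*

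$$\big\|m_l-\Psi\big((W_l+\Delta_l)m_{l-1}\big)\big\|\le C\big(\epsilon_{l-1}\|m_{l-1}\|+\|\Delta_lr_{l-1}\|+\eta\big),\tag{5}$$

$$|q_l-1|\le\rho|q_{l-1}-1|+C\big(\|m_{l-1}\|+\|\Delta_lr_{l-1}\|+\eta\big),\tag{6}$$

$$\|\Delta_{l+1}r_l\|\le C\eta\qquad(\text{with }\Delta_{L+1}=0).\tag{7}$$

Proof: See Appendix B.

The unseen part $r_l$ acts as fresh Gaussian noise and smooths the activation. The signal $m_l$ therefore follows a Lipschitz recursion, although the network is discontinuous.

## 4 Mean field theory of signal propagation with trained weights

### 4.1 Warm-up: training without a backward pass

A Gaussian matrix is nearly an isometry on any small subspace found by forward queries. By (5), a forward-only algorithm can thus multiply the signal by at most about

$$\kappa_\beta^{\to}=\sqrt\chi\,(1+\beta)$$

per layer. It attains this by aligning $\Delta_lm_{l-1}$ with $W_lm_{l-1}$. The factor reaches one at

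$$\beta_c^{\to}=\chi^{-1/2}-1.$$

Theorem 3 below makes this precise.

### 4.2 General training algorithms

Backward queries allow a second use of the update: turning the signal towards directions that later matrices stretch. Since $\|W_l\|\approx2$, a single layer can stretch a great deal, but this cannot be repeated at every layer. The rate that can be sustained is

$$\kappa_\beta=\sqrt{\chi G(\beta)}.$$

**Lemma 2.** *Fix $\beta>0$ and $\kappa>\kappa_\beta$. There is $K$ such that the following holds with probability at least $1-Ce^{-cn}$. Every sequence satisfying*

$$\tfrac1n\le\|m_0\|\le1,\qquad m_l=\Psi(b_l),\qquad\|b_l-W_lm_{l-1}\|\le\beta\|m_{l-1}\|\quad(1\le l\le K)$$

*has $\|m_K\|\le\kappa^K\|m_0\|$.*

Proof: See Appendix C.

The two lemmas give the upper bound.

**Theorem 1.** *Fix $\beta>0$ with $\kappa_\beta<1$. There is $\tau_0=\tau_0(\phi,\beta)>0$ such that, for every $\kappa\in(\kappa_\beta,1)$, there are $C,c$ with the following property. For all $n,L,T\ge1$, $\tau\le\tau_0$ and $1\le t\le cn$, every $(T,\beta)$-algorithm satisfies*

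$$|f(x)|\le C\tau\kappa^L+C\sqrt{\frac{T+t}n}$$

*with probability at least $1-2P_{\rm vis}(\tau,T)-CLe^{-t}$.*

Proof: See Appendix D.

In particular, take the data (4) with $\tau$ small and fixed, $T=o(n)$, $L\to\infty$ and $\log L=o(n)$. Then every Lipschitz test loss tends to that of the zero predictor.

The next theorem shows that the rate is attained, on both sides of the transition.

**Theorem 2.** *Fix $\beta>0$ and $0<\kappa<\kappa_\beta$. There are $T_0,C,c$ such that, for every $L$ and every unit vector $v$, some $(T_0,\beta)$-algorithm with updates of rank at most one has the following property. Let $(x,y)$ be a fixed example with $\tau=y\langle v,x\rangle>0$, and let $t\ge1$ satisfy $\tau\min\{1,\kappa^L\}\ge C\sqrt{t/n}$. Then*

$$yf(x)\ge c\min\{1,\tau\kappa^L\}$$

*with probability at least $1-CLe^{-t}$.*

Proof: See Appendix E.

The vector $v$ can be the output of any linear classifier trained on the data. If $\kappa_\beta>1$, every task with a constant linear margin is therefore solved with constant normalized margin at all depths up to $e^{cn}$. The number of queries per layer is independent of both width and depth.

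**Theorem 3.** *Theorems 1 and 2 hold for forward-only algorithms with $\kappa_\beta^\to$ in place of $\kappa_\beta$.*

Proof: See the ends of Appendices D and E.

### 4.3 The maximal trainable depth

The function $G$ increases from $G(0+)=1$ to infinity. Solving $\chi G(\beta_c)=1$ in (1) gives

$$\beta_c^2=\frac{8+20\chi-\chi^2-\sqrt\chi\,(8+\chi)^{3/2}}{8\chi},\qquad\beta_c\sim\frac2{3\sqrt3}\,\xi^{-3/2}\quad(\xi\to\infty).\tag{8}$$

For $\beta<\beta_c$, define the *trained depth scale*

$$\xi_\beta=-\frac1{\log(\chi G(\beta))}.$$

It tends to $\xi$ as $\beta\to0$ and diverges as $\beta\uparrow\beta_c$.

Fix $\gamma\in(0,1/2)$ and the data (4). Call a depth *trainable* if some $(T,\beta)$-algorithm has $\mathbb P(yf(x)\ge n^{-\gamma})\ge3/4$. Let $L_{\max}$ be the supremum of the $L$ such that all depths up to $L$ are trainable.

**Corollary 4.** *Fix $\beta>0$ and $\tau\in(0,1)$. Let $n\to\infty$ and $T\to\infty$ with $T=o(n^{1-2\gamma})$.*

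1. *If $\beta<\beta_c$ and $2\tau\le\tau_0$, then $L_{\max}=(2\gamma\,\xi_\beta+o(1))\log n$.*
2. *If $\beta>\beta_c$, then $L_{\max}\ge e^{cn}$.*

*For forward-only algorithms the same holds with $G(\beta)$ replaced by $(1+\beta)^2$ and $\beta_c$ by $\beta_c^\to$.*

*Proof.* We have $\kappa_\beta^L=n^{-\gamma}$ exactly when $L=2\gamma\xi_\beta\log n$. For the first part, apply Theorems 1 and 2 with $t=\log n$ and with $\kappa$ arbitrarily close to $\kappa_\beta$ on either side. For the second, apply Theorem 2 with $\kappa=1$ and $t$ a small multiple of $n$. The last claim follows in the same way from Theorem 3. ∎

## 5 Numerical values

The identity $1-\chi=\min_h\mathbb E(Z-h\phi(Z))^2$ lets us read $\chi$ for the best constant spacing from Max's table of uniform quantizers [25]. The other columns evaluate the formulas above.

| Bits | $N$ | $\chi$ | $\xi$ | $\beta_c^\to$ | $\beta_c$ |
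|---|---|---|---|---|---|
| 1 | 2 | 0.6366 | 2.2 | 0.253 | 0.122 |
| 2 | 4 | 0.8812 | 7.9 | 0.065 | 0.0175 |
| 3 | 8 | 0.9626 | 26 | 0.019 | 0.0029 |
| 4 | 16 | 0.9885 | 86 | 0.0058 | 0.00048 |

These values should be compared with $\|W_l\|\approx2$. For sign activations, a change of just over 6% in spectral norm removes the depth limit. At four bits, 0.025% is enough.

## 6 Discussion

The depth scale of [1] does govern training, in the limit of small updates. It is not a limit of the architecture. Quantization sets a price in update size, given by (8), and any budget above this price permits exponential depth. The backward pass lowers the price from order $\xi^{-1}$ to order $\xi^{-3/2}$. This gives an exact measure of the value of access to the transposed weights.

The results have limits. Theorem 1 needs weak signals and $T\ll n$. This includes the usual infinite-width setting with a fixed number of steps, but not long runs such as the experiments in [1]. It bounds the margin, and says nothing about the sign of an output of order $\sqrt{T/n}$. The algorithm of Theorem 2 uses the deep layers to transmit a learned feature, and it is not SGD. Whether straight-through SGD comes close to $\beta_c$ remains open.

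# Appendix

## A Standard tools

**Conditioning** [15–17]. Let $\mathcal H$ be generated by the side information and the answers received so far. Let $Q_l$ and $P_l$ project on the spans of the forward and backward queries to $W_l$. Given $\mathcal H$, the matrices $W_l$ are independent and $W_l-P_l^\perp W_lQ_l^\perp$ is known. The remainder has the law of $P_l^\perp\widetilde WQ_l^\perp$ for an independent copy $\widetilde W$. This follows by induction, since each query conditions one Gaussian matrix on a linear function determined by the past.

**Gaussian Hölder inequality** [23, Theorem 1(i)]. Let $X$ be a centered Gaussian vector with covariance at most $I$ and variances $c_j>0$. For non-negative $f_j$,

$$\mathbb E\prod_jf_j(X_j)\le\prod_j\big(\mathbb Ef_j(X_j)^{1/c_j}\big)^{c_j}.$$

If $c_j\ge1/2$ and $|k_j|\le M$, Hoeffding's lemma then gives, for every real vector $\theta$,

$$\mathbb E\exp\sum_j\theta_j\big(k_j(X_j)-\mathbb Ek_j(X_j)\big)\le e^{M^2\|\theta\|^2}.\tag{9}$$

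**Subgaussian vectors** [24]. If $\mathbb Ee^{\langle\theta,\nu\rangle}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$, then for every matrix $B$,

$$\mathbb P\big(\|B\nu\|>\sigma(\|B\|_F+\sqrt{2t}\,\|B\|)\big)\le e^{-t}.\tag{10}$$

**Gordon's inequality** [18]. Let $X_{\omega,e}$ and $Y_{\omega,e}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb EX_{\omega,e}X_{\omega',e'}\ge\mathbb EY_{\omega,e}Y_{\omega',e'}$, with equality when $\omega=\omega'$. For any continuous deterministic $D$, the variable $\min_\omega\max_e(X+D)$ stochastically dominates $\min_\omega\max_e(Y+D)$. The compact case follows from the finite one by taking nets.

**Gaussian matrices.** An $n\times k$ matrix with independent $\mathcal N(0,1/n)$ entries has norm at most $1+\sqrt{k/n}+\sqrt{2t/n}$ with probability at least $1-e^{-t}$.

**Smoothing.** Since $\phi$ is bounded, $\psi_s(b)$ and $\mathbb E\phi(b+sZ)^2$ have bounded derivatives of each order in $(s,b)\in[1/4,2]\times\mathbb R$. As $\psi_s(0)=0$, it follows that

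$$\|\Psi_s(b)-\Psi(b)\|\le C|s-1|\,\|b\|,\qquad|\psi(b)-\sqrt\chi\,b|\le Cb^2.\tag{11}$$

## B Proof of Lemma 1

Let $\mathcal H$ be the information at the end of training, and let $\mathcal G_l$ be generated by $\mathcal H,u_0,W_1,\dots,W_l$. Suppose that $m=m_{l-1}$ and $r=r_{l-1}$ have been defined and are $\mathcal G_{l-1}$-measurable. Let $\mathcal G'$ be generated by $\mathcal G_{l-1}$ and $W_lm$. Put

$$\bar u=\mathbb E[u_l\mid\mathcal G'],\qquad\nu=u_l-\bar u,$$

and let $\Pi$ project on $\mathcal V_l+\mathbb R\bar u$. This projection is $\mathcal G'$-measurable and has rank at most $2T+1$. Define

$$m_l=\Pi u_l=\bar u+\Pi\nu,\qquad r_l=\Pi^\perp\nu.$$

These are $\mathcal G_l$-measurable and have the required orthogonality.

*The conditional law.* Drop the index $l$ from $W,P,Q,\Delta$. Since $r\perp\mathcal V_{l-1}$, we have $Qr=0$ and $PWr=0$. Hence $Wr=P^\perp WQ^\perp r$. Moreover $\langle Q^\perp m,Q^\perp r\rangle=\langle m,r\rangle=0$, so $Wr$ and $Wm$ are independent given $\mathcal G_{l-1}$. Set

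$$s=\|r\|,\qquad b=(W+\Delta)m+\Delta r.$$

Given $\mathcal G'$, the vector $\sqrt n\,u_l$ has the law of $\phi(\sqrt n\,b+sX)$ with $X\sim\mathcal N(0,P^\perp)$.

Assume $\epsilon_{l-1}\le\epsilon_*\le1/2$. Then $|s^2-1|\le|q_{l-1}-1|+\|m\|^2\le\epsilon_{l-1}$. Let $S=\{j:P_{jj}\le1/2\}$. Since $\sum_jP_{jj}\le T$, at most $2T$ indices lie outside $S$.

*Means.* The variance of $X_j$ is $1-P_{jj}$. Therefore

$$|\sqrt n\,\bar u_j-\psi_s(\sqrt n\,b_j)|\le CP_{jj},$$

by smoothness for $j\in S$ and by boundedness otherwise. Thus $\|\bar u-\Psi_s(b)\|\le C\sqrt{T/n}$. The same argument for $\phi^2$ gives

$$\big|\mathbb E[q_l\mid\mathcal G']-F(s^2)\big|\le\frac Cn\sum_j\big(\sqrt n\,|b_j|+P_{jj}\big)\le C\Big(\|b\|+\frac Tn\Big).$$

*Fluctuations.* The coordinates of $\nu$ outside $S$ have total norm at most $C\sqrt{T/n}$. By (9), those in $S$ form a conditionally subgaussian vector with $\sigma^2=C/n$. Applying (10) with $B=\Pi$ and $B=\Delta_{l+1}\Pi^\perp$ gives

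$$\|\Pi\nu\|+\|\Delta_{l+1}r_l\|\le C\eta$$

outside probability $2e^{-t}$. This proves (7). Applying (9) to $\phi^2$ gives $|q_l-\mathbb E[q_l\mid\mathcal G']|\le C\eta$ outside probability $2e^{-t}$.

Finally, $\|W\|\le3$ outside probability $e^{-t}$, and then $\|b\|\le(3+\beta)\|m\|+\|\Delta r\|$. Now (5) follows from (11). Since $0\le F'(1)<1$, we can choose $\epsilon_*$ and $\rho<1$ so that $|F(q)-1|\le\rho|q-1|$ for $|q-1|\le\epsilon_*$. This gives (6). ∎

## C Proof of Lemma 2

*Step 1: replacing one matrix by two vectors.* Let $m$ and $b$ be continuous vector-valued functions on a compact set $\Omega$. Let $g,h\sim\mathcal N(0,I/n)$ be independent. We claim that

$$\mathbb P\big(\exists\omega:\|b-Wm\|\le\beta\|m\|\big)\le2\,\mathbb P\big(\exists\omega:\big\|b-\|m\|g\big\|\le\beta\|m\|+\langle h,m\rangle\big).\tag{12}$$

For unit vectors $e$ and an independent $g_0\sim\mathcal N(0,1/n)$, take

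$$X=\langle e,Wm\rangle+g_0\|m\|,\qquad Y=\|m\|\langle e,g\rangle-\langle h,m\rangle,\qquad D=-\langle e,b\rangle-\beta\|m\|.$$

The difference of the covariances is

$$n^{-1}\big(\|m\|\|m'\|-\langle m,m'\rangle\big)\big(1-\langle e,e'\rangle\big).$$

It is non-negative and vanishes for $\omega=\omega'$. The left event in (12), together with $g_0\le0$, implies $\min\max(X+D)\le0$. The right event is $\min\max(Y+D)\le0$. Gordon's inequality proves (12).

*Step 2: replacing all matrices.* Outside probability $Ke^{-n/2}$, all $\|W_l\|\le3$. Every admissible sequence then has $\|b_l\|\le R=(3+\beta)^K$. Consider the compact set of $(m_0,b_1,\dots,b_K)$ with

$$\tfrac1n\le\|m_0\|\le1,\qquad\|b_l\|\le R,\qquad\|m_K\|\ge\kappa^K\|m_0\|,$$

where $m_l=\Psi(b_l)$.

Apply (12) to one layer at a time, conditioning on the randomness in all other layers. The constraints in those layers, whether already replaced or not, only select a compact subset. At the cost of a factor $2^K$, it suffices to exclude points of our set that satisfy

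$$\big\|b_l-\|m_{l-1}\|g_l\big\|\le\beta\|m_{l-1}\|+\langle h_l,m_{l-1}\rangle\qquad(1\le l\le K).\tag{13}$$

Here all $g_l,h_l$ are independent $\mathcal N(0,I/n)$ vectors. Add one more such vector $h_{K+1}$.

*Step 3: a typical event.* Fix $\delta\in(0,1/2)$. With probability at least $1-Ce^{-cn}$, all these vectors have norm in $[1-\delta,1+\delta]$, and

$$|\langle h_{l+1},\Psi(\alpha g_l)\rangle|\le\delta|\alpha|\qquad\text{for all }|\alpha|\le2R\text{ and }l\le K.\tag{14}$$

Indeed, given $g_l$, the variable $\langle h_{l+1},\Psi(\alpha g_l)\rangle/\alpha$ is centered Gaussian with variance at most $\|g_l\|^2/n$. The vector $\Psi(\alpha g)/\alpha$ has coordinates $g_j\int_0^1\psi'(\sqrt n\,\alpha g_jr)\,dr$, so it is $C\sqrt n\|g\|^2$-Lipschitz in $\alpha$. A union bound over $O(\sqrt n)$ grid points gives (14).

*Step 4: a quadratic energy.* On this event suppose that (13) holds. Write $b_l=A_lg_l/\|g_l\|+b_l^\perp$ with $b_l^\perp\perp g_l$, and set

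$$Y_l=\|b_l^\perp\|,\qquad M_l=\|m_l\|,\qquad H_l=|\langle h_{l+1},m_l\rangle|,\qquad\mathcal E_l=M_l^2+\frac2\lambda H_l^2,$$

with $\lambda$ as in (1). The Lipschitz bound on $\Psi$ and (14) give

$$M_l^2\le\chi(A_l^2+Y_l^2),\qquad H_l\le2\delta|A_l|+(1+\delta)\sqrt\chi\,Y_l.$$

Hence, with $C_0$ depending only on $\chi$ and $\beta$,

$$\mathcal E_l\le(1+C_0\delta)\,\chi\Big[A_l^2+\Big(1+\frac2\lambda\Big)Y_l^2\Big].$$

Abbreviate $M=M_{l-1}$ and $H=H_{l-1}$. By (13), $(A_l-M)^2+Y_l^2\le(H+(\beta+\delta)M)^2$. Using $(p+q)^2\le(1+w)p^2+(1+1/w)q^2$, first with $w=\lambda/2$ and then with $w=\lambda$, we get

$$\begin{aligned}A_l^2+\Big(1+\frac2\lambda\Big)Y_l^2&\le\Big(1+\frac\lambda2\Big)M^2+\Big(1+\frac2\lambda\Big)\big[(A_l-M)^2+Y_l^2\big]\\&\le\Big(1+\frac\lambda2\Big)M^2+\Big(1+\frac2\lambda\Big)\Big[(1+\lambda)H^2+\Big(1+\frac1\lambda\Big)(\beta+\delta)^2M^2\Big].\end{aligned}$$

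By (1), $(1+1/\lambda)\beta^2=\lambda^2/2$. At $\delta=0$ the last expression is therefore exactly $G(\beta)\mathcal E_{l-1}$. After enlarging $C_0$,

$$\mathcal E_l\le(1+C_0\delta)\,\kappa_\beta^2\,\mathcal E_{l-1}.$$

Also $\mathcal E_0\le(1+8/\lambda)M_0^2$. Choose $\delta$ with $(1+C_0\delta)\kappa_\beta^2<\kappa^2$, and then choose $K$ large. We obtain $M_K<\kappa^KM_0$, so no point of the set in Step 2 satisfies (13). ∎

## D Proof of Theorem 1

Since $|f(x)|\le\|\phi\|_\infty$, we may assume that $\eta$ is smaller than any required constant. We work on the events of Lemma 1 for all layers. We also use the events of Lemma 2, for all windows of consecutive layers and for the two rates needed below. For $t\le cn$, these fail with total probability at most $CLe^{-t}$.

**Claim.** For each $\kappa\in(\kappa_\beta,1)$ there is $\delta(\kappa)>0$ with the following property. Suppose $\eta,\epsilon_{l_0}\le\delta(\kappa)$ and (7) holds at $l_0$. Then for all $l\ge l_0$,

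$$\epsilon_l\le\epsilon_*,\qquad\|m_l\|\le C\kappa^{l-l_0}\|m_{l_0}\|+C\eta.\tag{15}$$

To prove this, take $K$ from Lemma 2 for some $\kappa'\in(\kappa_\beta,\kappa)$. Suppose that $\epsilon_l\le\epsilon'\le\epsilon_*$ for $l_0\le l<l_1$. By (5) and (7), up to layer $l_1$ the vectors $m_l$ follow the maps $m\mapsto\Psi((W_l+\Delta_l)m)$, with errors at most $C(\epsilon'\|m_{l-1}\|+\eta)$. These maps fix zero and are $(3+\beta)$-Lipschitz.

Compare with the exact recursion started at $m_l$. For indices in $[l_0,l_1]$ this gives

$$\|m_{l+k}\|\le C(\|m_l\|+\eta)\quad(k\le K),\qquad\|m_{l+K}\|\le(\kappa'^K+C\epsilon')\|m_l\|+C\eta.$$

The second inequality uses Lemma 2 if $\|m_l\|\ge1/n$, and follows from the first otherwise.

Choose $\epsilon'$ so that $\kappa'^K+C\epsilon'\le\kappa^K$. Iterating gives the second bound in (15) for $l\le l_1$. Then (6) gives $\epsilon_{l_1}\le C\delta(\kappa)$, which is at most $\epsilon'$ when $\delta(\kappa)$ is small. Induction on $l_1$ proves the claim.

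Now let $\Pi$ project on $\mathcal V_0$. The matrices $\Pi$ and $\Delta_1\Pi^\perp/\beta$ are independent of $x$ and admissible in the definition of $P_{\rm vis}$. Outside probability $2P_{\rm vis}(\tau,T)$, we thus have $\epsilon_0=\|m_0\|\le\tau$ and $\|\Delta_1r_0\|\le\beta\tau$. Lemma 1 gives $\epsilon_1\le C(\tau+\eta)$, and (7) at $l=1$.

Choose $\tau_0\le\epsilon_*$ so that the claim applies at $l_0=1$ with the rate $(1+\kappa_\beta)/2$. This choice depends only on $\phi$ and $\beta$. By (15) and (6), $\epsilon_l\le C\tau\kappa_1^l+C\eta$ for some $\kappa_1<1$.

For the given $\kappa$, there is consequently a constant $l_0$ with $\epsilon_{l_0}\le\delta(\kappa)$, unless $L<l_0$. Up to that layer $\|m_l\|\le C(\tau+\eta)$, and from that layer on we apply the claim with the rate $\kappa$. In either case

$$\|m_L\|\le C\tau\kappa^L+C\eta.$$

Since $r_L\perp a$, we have $|f(x)|\le\|m_L\|$. ∎

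**The forward-only case.** Orthonormalize the queries to $W_l$ in the order in which they were made, followed by $m_{l-1}$. By conditioning with $P_l=0$, the images of these vectors are independent $\mathcal N(0,I/n)$ vectors. There are at most $T+1$ of them. The Gaussian norm bound gives $\|W_lm_{l-1}\|\le(1+C\eta)\|m_{l-1}\|$ outside probability $e^{-t}$. In the proof of the claim, (5) now yields

$$\|m_l\|\le(\kappa^\to_\beta+C\epsilon')\|m_{l-1}\|+C\eta.$$

The rest of the proof is unchanged, with $K=1$. ∎

## E Proof of Theorem 2

Write $U\approx U'$ if, for each $\delta>0$, we have $\mathbb P(\|U-U'\|>\delta)\le Ce^{-cn}$ with constants that may depend on $\delta$.

### E.1 Finding a path with the optimal gain

**Lemma 3.** *Fix $\beta>0$ and $0<z<\sqrt{G(\beta)}$. There are $J$ and $c_0>0$ such that the following holds for every fixed $K\ge2$ and every unit vector $p_0$. Using only the query $W_1p_0$ to the first matrix, and $J$ queries of each kind to each of $W_2,\dots,W_K$, one can compute vectors $p_1=W_1p_0,\,p_2,\dots,p_K$ and the products $W_lp_{l-1}$. They satisfy:*

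1. *$p_l\approx\Lambda_l\tilde g_l$, where $\tilde g_l\sim\mathcal N(0,I/n)$, the $\Lambda_l$ are positive constants, and $\Lambda_K\ge c_0z^K$;*
2. *$\|p_l-W_lp_{l-1}\|\le\beta\|p_{l-1}\|$ for all $l$, with probability at least $1-Ce^{-cn}$.*

*Proof. Choice of angles.* Take $\beta'\in(0,\beta)$ with $z_*=\sqrt{G(\beta')}\ge z$, and let $\lambda$ correspond to $\beta'$ in (1). Define $\theta_*\in(0,\pi/2)$ by $\sin^2\theta_*=\lambda/(2+2\lambda)$. Then $z_*\cos\theta_*=1+\lambda/2$, and hence

$$|z_*e^{i\theta_*}-1|=(1+\lambda)\sin\theta_*=\sin\theta_*+\beta'.$$

Put $\theta_l=\min\{(l-1)\beta',\theta_*\}$. For $l\ge2$, let $z_l=z_*$ if $\theta_{l-1}=\theta_*$, and let $z_l=\cos\theta_l$ otherwise. Write $z_le^{i\theta_l}-1=R_le^{i\omega_l}$ in polar form. In the second case $R_l=\sin\theta_l$. In both cases

$$0\le R_l-\sin\theta_{l-1}\le\beta'.\tag{16}$$

Set $\Lambda_1=1$ and $\Lambda_l=z_2\cdots z_l$. Only a bounded number of factors differ from $z_*$, so $\Lambda_K\ge c_0z^K$ with $c_0$ independent of $K$. Choose $J$ with $\beta'+3/\sqrt J<\beta$.

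*The iteration.* Choose orthonormal vectors $p_1^1,\dots,p_1^J$ with sum $\sqrt J\,p_1/\|p_1\|$. Draw $g_l^1,h_l^1$ for $2\le l\le K$, and $h_K^2,\dots,h_K^J$, independently from $\mathcal N(0,I/n)$. Vectors with superscript $0$ are zero. In round $j=1,\dots,J$, for $2\le l\le K$, set

$$p_l^j=\cos\theta_l\,g_l^j+\sin\theta_l\,h_l^j,\qquad e_l^j=\cos\omega_l\,g_l^j+\sin\omega_l\,h_l^j.$$

Then make the forward queries followed by the backward queries, and define

$$g_l^{j+1}=W_lp_{l-1}^j-\sin\theta_{l-1}\,e_l^{j-1},\qquad h_{l-1}^{j+1}=W_l^\top e_l^j-\cos\omega_l\,p_{l-1}^{j-1}.\tag{17}$$

We claim that each new vector in (17) is $\approx$ a $\mathcal N(0,I/n)$ vector independent of the past. Suppose this holds so far. Then the existing vectors $g_l^j$, $h_l^j$ and $p_1^j$ have Gram matrix $\approx I$. In particular this is true, within each layer, of the existing $p_l^j$ and of the existing $e_l^j$.

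Consider the query $p=p_{l-1}^j$ to $W=W_l$, with the current projections $P$ and $Q$. Conditioning gives

$$Wp=WQp+PWQ^\perp p+\|Q^\perp p\|\,P^\perp\tilde g,$$

where $\tilde g\sim\mathcal N(0,I/n)$ is independent of the past. Here $Qp\approx0$, $\|p\|\approx1$ and $P\tilde g\approx0$. Furthermore,

$$PWp\approx\sum_{i<j}\langle W^\top e_l^i,p\rangle\,e_l^i=\sum_{i<j}\big\langle h_{l-1}^{i+1}+\cos\omega_l\,p_{l-1}^{i-1},\,p_{l-1}^j\big\rangle\,e_l^i\approx\sin\theta_{l-1}\,e_l^{j-1}.$$

This also holds for $l=2$, where $\theta_1=0$ and all the inner products are $\approx0$. Thus $g_l^{j+1}\approx\tilde g$.

For the backward query $e=e_l^j$, we have $Pe\approx0$ and

$$QW^\top e\approx\sum_{i\le j}\big\langle g_l^{i+1}+\sin\theta_{l-1}\,e_l^{i-1},\,e_l^j\big\rangle\,p_{l-1}^i\approx\cos\omega_l\,p_{l-1}^{j-1}.$$

The transposed conditioning formula now proves the claim for $h_{l-1}^{j+1}$.

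*Summing the iterates.* Let a bar denote $J^{-1/2}$ times the sum over $j=1,\dots,J$. For $l\ge2$ put $p_l=\Lambda_l\bar p_l$. Part 1 follows from the claim.

By the definition of $\omega_l$, we have $z_l\bar p_l-\bar g_l=R_l\bar e_l$. Summing the first equation of (17) therefore gives

$$z_l\bar p_l-W_l\bar p_{l-1}=(R_l-\sin\theta_{l-1})\,\bar e_l-\frac{g_l^{J+1}-g_l^1-\sin\theta_{l-1}\,e_l^J}{\sqrt J}.$$

Each of the vectors $\bar p_{l-1},\bar e_l,g_l^{J+1},g_l^1,e_l^J$ has norm $\approx1$, and $p_1\approx\bar p_1$. Part 2 follows from (16) and the choice of $J$. The products $W_lp_{l-1}$ are known by linearity. ∎

### E.2 Relay layers

Errors could accumulate along a very long path. We prevent this by periodically writing the signal into a small set of neurons, where it saturates.

Let $\sigma_0$ be a small constant, fixed below. Choose an integer $k$ with $\sigma=\sqrt{k/n}\in[\sigma_0/2,\sigma_0]$. Let $w$ be the unit vector whose first $k$ coordinates equal $k^{-1/2}$. Put $\eta=\sqrt{(J+t)/n}$. By taking the constant $C$ in Theorem 2 large, we may assume that $n$ is large and that $t/n$ and $\eta$ are as small as needed.

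A *relay reading $e$* is an unqueried layer with $\Delta=\beta we^\top$, where the unit vector $e$ is determined by earlier layers. Let its input $u$ have squared norm $q$ with $|q-1|\le\epsilon_*$. Given $u$ and $e$, its output $u'$ has independent coordinates

$$n^{-1/2}\,\phi\big(\beta\sigma^{-1}\langle e,u\rangle\mathbf 1_{j\le k}+\sqrt q\,Z_j\big).$$

Always $|\langle w,u'\rangle|\le\sigma\|\phi\|_\infty$. By Hoeffding's inequality, outside probability $4e^{-t}$,

$$\big|\langle w,u'\rangle-\sigma\psi_{\sqrt q}(\beta\langle e,u\rangle/\sigma)\big|\le C\eta,\qquad\big|\|u'\|^2-1\big|\le\rho|q-1|+C(\sigma+\eta).\tag{18}$$

For $s\in[1/2,2]$, the functions $\psi_s$ are odd, increasing and uniformly Lipschitz. They satisfy $\psi_s(b)\ge c_1\min\{b,1\}$ for $b\ge0$. Consequently, for $A\ge0$,

$$y\langle e,u\rangle\ge A-C\eta\quad\Longrightarrow\quad y\langle w,u'\rangle\ge c_1\min\{\beta A,\sigma\}-C'\eta.\tag{19}$$

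### E.3 The algorithm

Choose $z<\sqrt{G(\beta)}$ with $\sqrt\chi\,z>\kappa$. Take $J$ and $c_0$ from Lemma 3, and choose $K\ge2$ with

$$\tfrac12c_0c_1\beta\,(\sqrt\chi\,z)^K\ge2\kappa^{K+1}.\tag{20}$$

A *block* consists of $K$ layers followed by a relay. Apply Lemma 3 to those $K$ layers with $p_0=w$, and set

$$\Delta_l=\frac{(p_l-W_lp_{l-1})\,p_{l-1}^\top}{\|p_{l-1}\|^2},\qquad\text{so that}\quad(W_l+\Delta_l)p_{l-1}=p_l.$$

If this matrix has norm greater than $\beta$, use zero instead; this has probability at most $Ce^{-cn}$. The relay reads $\hat p_K=p_K/\|p_K\|$.

The network starts with a relay reading $v$. Next come at most $K$ relays reading $w$, enough to make the remaining depth a multiple of $K+1$. The remaining layers form blocks, and the readout is $a=w$. This is a $(J,\beta)$-algorithm with updates of rank at most one.

### E.4 Analysis

The input $u_0$ of a block is independent of that block's weights and random seeds. Apply Lemma 1 to its $K$ layers, with readout $\hat p_K$. Here $\mathcal V_0=\mathbb Rw$ and $\Delta_1=0$. Thus

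$$m_0=\alpha w,\qquad\alpha=\langle w,u_0\rangle,\qquad|\alpha|\le\sigma\|\phi\|_\infty.$$

Let $C_K$ denote constants that may depend on $K$ but not on $\sigma_0$. As long as $\epsilon_l\le\epsilon_*$, (5) and (7) give $\|m_l\|\le C_K(|\alpha|+\eta)$ within each block. Both (6) and (18) then contract $|q-1|$ by the factor $\rho$ and add at most $C_K(\sigma+\eta)$. Since $\|x\|=1$, induction over the whole network gives

$$\epsilon_l\le C_K(\sigma+\eta)\le\epsilon_*$$

in every block, provided $\sigma_0$ and $\eta$ are small. The same bound holds for $|q-1|$ at every relay.

Next we linearize. Fix $\delta>0$. There is $B\ge1$ such that, with probability at least $1-Ce^{-cn}$, each $p_l$ with $l\ge1$ is within $\delta$ of a vector whose coordinates are bounded by $B/\sqrt n$. This follows from part 1 of Lemma 3 and a Chernoff bound, because $\mathbb E\exp(Z^2\mathbf 1_{|Z|>B}/4)\to1$ as $B\to\infty$. By (11), for $|\alpha'|\le|\alpha|$,

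$$\|\Psi(\alpha'p_l)-\sqrt\chi\,\alpha'p_l\|\le(2\delta+C_KB\sigma)|\alpha|.$$

Let $d_l=\|m_l-\chi^{l/2}\alpha p_l\|$, so that $d_0=0$. By (5),

$$d_l\le(3+\beta)d_{l-1}+(2\delta+C_KB\sigma)|\alpha|+C_K\eta.$$

Choose $\delta$, and then $\sigma_0$, so small that $d_K\le\frac14c_0(\sqrt\chi z)^K|\alpha|+C_K\eta$.

We have $r_K\perp p_K$, and $\|p_K\|\ge\frac34c_0z^K$ with probability at least $1-Ce^{-cn}$. Hence, if $y\alpha\ge0$,

$$y\langle\hat p_K,u_K\rangle=y\langle\hat p_K,m_K\rangle\ge\tfrac12c_0(\sqrt\chi z)^K\,y\alpha-C_K\eta.$$

Let $\alpha^+$ be the component of the block's output along $w$. By (19) and (20), there is a constant $C_1$ such that, for small $\eta$,

$$y\alpha\ge C_1\eta\quad\Longrightarrow\quad y\alpha^+\ge\min\{\kappa^{K+1}y\alpha,\ c_1\sigma/2\}.\tag{21}$$

Since $\tau\ge C\sqrt{t/n}$, applying (19) to the initial relays gives $y\alpha\ge c_2\tau$ at their end. Here $c_2$ is a constant, which we take to be at most $c_1\sigma_0/4$. By (21) and induction, after $j$ blocks,

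$$y\alpha\ge\min\{c_2\tau\kappa^{j(K+1)},\ c_1\sigma/2\}.$$

The hypothesis $\tau\min\{1,\kappa^L\}\ge C\sqrt{t/n}$ ensures that the premise of (21) holds at every step. At the output $\alpha=f(x)$, and $L-j(K+1)\le K+1$. This gives $yf(x)\ge c\min\{1,\tau\kappa^L\}$.

Each layer contributes a failure probability of at most $Ce^{-t}+Ce^{-cn}\le C'e^{-t}$. A union bound completes the proof. ∎

**The forward-only case.** For $z<1+\beta$, take $\beta'\in(0,\beta)$ with $1+\beta'\ge z$. Set $p_1=W_1p_0$ and $p_l=(1+\beta')W_lp_{l-1}$ for $l\ge2$. Each $W_l$ is independent of $p_{l-1}$, so both conclusions of Lemma 3 hold with $\Lambda_l=(1+\beta')^{l-1}$. Sections E.2–E.4 make no further queries and apply unchanged. This completes the proof of Theorem 3. ∎

## F Constant-spaced activations satisfy (3)

Let $N=2M+2$, and let $\phi$ have jumps of height $h$ at the points $kD$, $|k|\le M$. Write $\varphi$ for the standard Gaussian density and $\bar\Phi$ for its upper tail.

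*The slope.* We have $\psi'(b)=h\sum_{|k|\le M}\varphi(b-kD)$. Hence

$$\frac{\psi'(b)}{\psi'(0)}=e^{-b^2/2}\,\frac{\sum_{|k|\le M}\varphi(kD)\cosh(bkD)}{\sum_{|k|\le M}\varphi(kD)}.$$

This is non-decreasing in $M$, since $\cosh(bkD)$ is non-decreasing in $|k|$. For $M=\infty$ it is at most one, because the periodic function $\sum_k\varphi(b-kD)$ has positive Fourier coefficients and so is maximal at zero.

*The variance map.* From $\phi(b)^2=h^2\big(\frac14+\sum_{k=1}^M2k\,\mathbf 1_{|b|>kD}\big)$, valid almost everywhere, we obtain

$$\frac{F(1)-F'(1)}{h^2}=\frac14+2\sum_{k=1}^Mk\big[2\bar\Phi(kD)-kD\,\varphi(kD)\big].$$

The ratio $\bar\Phi/\varphi$ is decreasing, so the bracket changes sign at most once, from positive to negative. It therefore suffices to check positivity for $M=0$, which is immediate, and for $M=\infty$.

In the latter case we may rescale to $h=D$. The Fourier series of the sawtooth $\phi(b)-b$ gives

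$$\frac{F(q)}q=1+\frac{D^2}{12q}+\sum_{k\ge1}\Big(4+\frac{D^2}{\pi^2k^2q}\Big)e^{-2\pi^2k^2q/D^2}.$$

The right side has negative derivative in $q$. Thus $F'(1)<F(1)$, which is the first condition in (3) under our normalization. ∎
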